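# Near-tight cubic bounds on the compromises between coverage, uniformity and the ϵ-indicator for representations of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A representation of the non-dominated set of a biobjective problem is a choice of $k$ of its $n$ points. Vaz, Paquete, Fonseca, Klamroth and Stiglmayr proposed to optimize its coverage, uniformity and ϵ-indicator simultaneously. They bounded the number of non-dominated quality vectors by $O(n^4)$ and computed these vectors in $O(n^6)$ time. We show that, for every fixed $k\ge4$ and every $p$-norm, the worst-case number is $n^3$ up to a polylogarithmic factor. An explicit family has $\Omega(n^3)$ such vectors, and no instance has more than $O(n^3\log^{2k+2}n)$. For fixed $k$, we also give a threshold algorithm that lists them in $O(n^{7/2}\log^{k+2}n)$ time.

*Keywords:* multiobjective discrete optimization, representation, bottleneck objectives, lower bound, threshold algorithm

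## 1. Introduction

The non-dominated set of a multiobjective problem is often too large to inspect, so a decision maker is shown only a few of its points. Such a selection can be judged by its *coverage* and its *uniformity* [1], or by the *ϵ-indicator* [2]. Since these measures disagree, Vaz et al. [3] treated the selection of $k$ out of $n$ non-dominated points in the plane as a three-objective problem in its own right. This article asks how many non-dominated vectors that problem can have. The answer limits how far any algorithm that lists them can be improved.

Each measure takes $O(n^2)$ values, and two components of a non-dominated vector determine the third. This gives the bound $O(n^4)$ used in [3]; see [4, 5] for general bounds of this kind. The experiments in [3] suggested only quadratic growth per dynamic programming state, and the authors asked for sharper estimates. Faster algorithms are known for the individual measures [6, 7], and further dispersion criteria have been studied [8]. Hardness results for fronts in three dimensions [9] and extensions to other ordering cones [10] have also appeared. We are not aware of a published improvement for the combination of the three measures.

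We show that the correct worst-case exponent is three for every fixed $k\ge4$, and more generally for $4\le k=o(\log n/\log\log n)$. The main part is the upper bound. It uses the fact that coverage and the ϵ-indicator favour short gaps between consecutive representatives, whereas uniformity favours long gaps. Table 1 summarizes the results.

| | Vaz et al. [3] | New upper bound | New lower bound |
|---|---|---|---|
| Non-dominated vectors | $O(n^4)$ | $O(n^3\log^{2k+2}n)$ | $\Omega(n^3)$ |
| Dynamic programming time | $O(n^6\log n)$ | $O(n^5\log^{2k+3}n)$ | $\Omega(n^3)$ |
| Threshold algorithm time | $O(n^6)$ | $O(n^{7/2}\log^{k+2}n)$ | $\Omega(n^3)$ |

Table 1: Worst-case bounds for the problem with all three measures, for fixed $k\ge4$.

Section 2 states the problem and reformulates it as a path problem. Sections 3 and 4 prove the lower and the upper bound. Section 5 derives the running times, and Section 6 discusses what remains open.

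## 2. Definitions and Notation

In this section, we define the representation problem and isolate the monotonicity on which the upper bounds rest.

### 2.1. The representation problem

Let $B=\{b_1,\dots,b_n\}\subset\mathbb R^2_{>0}$ with $b_1^1<\dots<b_n^1$ and $b_1^2>\dots>b_n^2$, and let $2\le k\le n$. Distances are measured in a $p$-norm, $1\le p\le\infty$, whose order plays no further role. With $\epsilon(r,b)=\max\{b^1/r^1,\,b^2/r^2\}$, the three measures of $R\subseteq B$ are

$$I_C(R)=\max_{b\in B}\min_{r\in R}\|r-b\|,\qquad I_\epsilon(R)=\max_{b\in B}\min_{r\in R}\epsilon(r,b),\qquad I_U(R)=\min_{r\ne r'\in R}\|r-r'\|.$$

The problem of [3] is to find the non-dominated vectors of

$$\operatorname*{vmin}_{R\subseteq B,\ |R|=k}\ \bigl(I_C(R),\,I_\epsilon(R),\,-I_U(R)\bigr).\tag{CEUR}$$

### 2.2. Monotone networks

A *monotone network* has *layers* $t=0,\dots,k+1$, each with nodes $(t,1),\dots,(t,n)$. *Stage* $t$ consists of all arcs $(x,y)$ from a node $(t,x)$ to a node $(t+1,y)$, so there are $M=(k+1)n^2$ arcs. Each arc has integer weights $w=(w_1,w_2,w_3)$. Within each stage,

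- $w_1$ and $w_2$ are non-increasing in $x$ and non-decreasing in $y$;
- $w_3$ is non-decreasing in $x$ and non-increasing in $y$.

The *value* of a path is the componentwise maximum of its weights. An arc or a path is *open* at $p\in\mathbb Z^3$ if its value is at most $p$ componentwise.

A *corridor* $Q$ consists of non-empty node sets in consecutive layers. It is *feasible* at $p$ if it contains an open path from its first to its last layer. If $Q$ has at least two layers, the minimal such $p$ are its *non-dominated vectors*.

Coordinate $i$ is *tight* for $Q$ at $p$ if $Q$ is feasible at $p$ but not at $p-e_i$, where $e_i$ is the $i$th unit vector. In that case $p_i=w_i(\tau)$ for some arc $\tau$ of $Q$.

**Proposition 2.1.** *Every instance of (CEUR) yields a monotone network with at least as many non-dominated vectors, in which each $w_i$ is a bijection from the arcs onto $\{1,\dots,M\}$.*

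PROOF. We first assign real weights. An arc $(x,y)$ of stage $0$ gets $(\|b_1-b_y\|,\epsilon(b_y,b_1),-\infty)$, and an arc of stage $k$ gets $(\|b_x-b_n\|,\epsilon(b_x,b_n),-\infty)$. In the other stages, an arc gets $(0,1,0)$ if $x\ge y$, and otherwise

$$\Bigl(\max_{x\le j\le y}\min\{\|b_x-b_j\|,\|b_y-b_j\|\},\ \max_{x\le j\le y}\min\{\epsilon(b_x,b_j),\epsilon(b_y,b_j)\},\ -\|b_x-b_y\|\Bigr).$$

Both $\|b_x-b_j\|$ and $\epsilon(b_x,b_j)$ grow as $x$ moves away from $j$. Hence the weights are monotone as required, and a path with $x_1<\dots<x_k$ in layers $1,\dots,k$ has the quality vector of $\{b_{x_1},\dots,b_{x_k}\}$ as its value. Every other path has third component $0$ and dominates none of these.

Now replace each weight by its rank among all arcs. Break ties by $y-x$ for $w_1,w_2$ and by $x-y$ for $w_3$, and then arbitrarily. Monotonicity is preserved, and the real value of a path is a non-decreasing function of its new value. Among the paths attaining a given non-dominated real value, one with minimal new value is therefore non-dominated in the network. Different real values give different new values. □

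### 2.3. General properties

A *box* is a product of three integer intervals, possibly unbounded. An *antichain* is a set of vectors that are pairwise incomparable under $\le$. We also need a second order:

$$p\preceq q\iff p_1\le q_1,\quad p_2\le q_2,\quad p_3\ge q_3 .$$

A *sweep* is a subset of $\mathbb Z^3$ that is totally ordered by $\preceq$. Along a sweep, long arcs become admissible and short arcs become forbidden. A box meets a sweep in an interval of the sweep.

**Proposition 2.2.** *Let $A\subset\mathbb Z^3$ be an antichain, $i\in\{1,2\}$ and $\theta\in\mathbb Z$. There is a sweep that meets every box containing points $p,q\in A$ with $p_i\le\theta\le q_i$.*

PROOF. By symmetry, let $i=1$. Put $d=(0,1,1)$,

$$U=\{z: z_1=\theta,\ z\ge a\text{ for some }a\in A\},\qquad \Sigma=\{z\in U: z-d\notin U\}.$$

No $z,z'\in\Sigma$ satisfy both $z_2<z_2'$ and $z_3<z_3'$, so $\Sigma$ is a sweep.

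A box as in the statement contains $\bar p=(\theta,p_2,p_3)\in U$ and $\bar q=(\theta,q_2,q_3)$. We have $\bar q-d\notin U$ because $A$ is an antichain. Walk down by unit steps from the componentwise maximum of $\bar p,\bar q$ to their minimum, and let $z$ be the first point with $z-d\notin U$. Either $z$ is the starting point, or $z\ge z'-d\in U$ for its predecessor $z'$. In both cases $z\in\Sigma$. □

## 3. The Lower Bound

We construct instances in which three indices can be chosen independently, and each index creates a conflict between a different pair of measures.

**Theorem 3.1.** *For every $p$-norm and $4\le k\le n-4$, some instance of (CEUR) has at least $\lfloor (n-k+2)/6\rfloor^3$ non-dominated vectors.*

PROOF. Write $n-k+2=6m+\rho$ with $0\le\rho\le5$, and let $T=1000m^2$. We define auxiliary points $(x,y)$. Their abscissae form five clusters:

| Cluster | Abscissae | Range of the index |
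|---|---|---|
| $A_1$ | $-(4m+1)\delta$ | $0\le\delta\le2m-2+\rho$ |
| $A_2$ | $3T-4m\beta$ | $0\le\beta\le m$ |
| $A_3$ | $5T+m-2mj$ | $0\le j\le m$ |
| $A_4$ | $7T+\gamma$ | $0\le\gamma\le m-1$ |
| $A_5$ | $10T+3m+4m\alpha$ | $-1\le\alpha\le m-1$ |

The clusters lie within $T/40$ of $0,3T,5T,7T,10T$, respectively. Add $k-4$ isolated points at $20T,30T,\dots$, for a total of $n$ points. The leftmost point has ordinate $0$. From each point to the next, the ordinate drops by $20T$ if the former point lies in $A_2\cup A_5$, and by $1$ otherwise.

Let $B$ consist of the points $(H(H+x),\,H+y)$. As $H\to\infty$,

$$\|r-b\|/H\to|x_b-x_r|,\qquad H(\epsilon(r,b)-1)\to\max\{x_b-x_r,\ y_b-y_r\}.$$

Let $C,E,U$ be the three measures computed from these limits. We exhibit $m^3$ subsets $R$ such that every other $k$-subset is strictly worse than $R$ in one of $C,E,U$. These strict inequalities persist for large $H$, which proves the theorem.

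Call $R$ *regular* if it consists of the isolated points and one point from each of $A_1,A_2,A_4,A_5$, with indices $\delta,\beta,\gamma,\alpha$. Its two shortest gaps are

$$g_1=3T+4m(\delta-\beta)+\delta,\qquad g_2=3T+4m\alpha+(3m-\gamma).$$

Point $j$ of $A_3$ is at distance $\min\{2T+m-2mj+4m\beta,\ 2T-m+2mj+\gamma\}$ from $R$, which is largest for $j=\beta$. All points outside $A_3$ are within $T/20$ of $R$. Thus

$$U(R)=\min\{g_1,g_2\},\qquad C(R)=2T-m+2m\beta+\gamma.\tag{1}$$

For $E$, consider a point of $A_2$ or $A_5$ that lies to the left of the chosen point of its cluster. Representing it from the right costs at least $20T$, so its cost is its horizontal distance to the nearest chosen point on its left. All remaining points cost at most $2T+T/20$. Hence

$$E(R)=\max\{g_1,g_2\}-4m\qquad\text{if }\beta<m\text{ and }\alpha\ge0.\tag{2}$$

Now take any $\alpha,\beta,\gamma\in\{0,\dots,m-1\}$ and put $\delta=\alpha+\beta$. Then

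$$3T+4m\alpha\le g_1<g_2<3T+4m(\alpha+1).\tag{3}$$

Suppose that a $k$-subset $R'$ is at least as good as $R$ in all three measures. Since $C(R')<3T$, it contains the isolated points. Since $U(R')\ge3T$, it has at most one point per cluster, and a point of $A_3$ would exclude both $A_2$ and $A_4$. So $R'$ is regular; we mark its parameters by primes.

By (1), $\beta'\le\beta$ and $\alpha'\ge0$. Therefore (2) applies to $R'$, and $g_1',g_2'\in[g_1,g_2]$. For $g_2'$, this and (3) give $\alpha'=\alpha$ and $\gamma'\ge\gamma$.

If $\delta'>\delta$, then $g_1'\ge g_1+4m+1>g_2$. So $\delta'\le\delta<2m$, and (3) gives $\delta'-\beta'=\alpha$ and $\delta'\ge\delta$. Hence $\delta'=\delta$ and $\beta'=\beta$. Finally, (1) gives $\gamma'\le\gamma$, and so $R'=R$. □

Four representatives are necessary for cubic growth. For $k=2$ there are only $O(n^2)$ subsets. For $k=3$, two of the three maxima along a path are attained on its first two arcs, or two are attained on its last two arcs. A non-dominated vector is then determined, up to a constant number of choices, by two points of $B$.

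## 4. The Upper Bound

We now show that the construction is optimal up to logarithmic factors for fixed $k$.

**Theorem 4.1.** *A corridor of a monotone network has at most $n^3(k\log n)^{O(k)}$ non-dominated vectors, and $O(n^3\log^{2k+2}n)$ for fixed $k$. The same bounds hold for (CEUR).*

The proof narrows the corridor until all arcs of some stage are open. The corridor then falls into two independent parts, and we continue in one of them. Before describing these two steps, we construct the partitions used for narrowing.

### 4.1. Ordering the nodes

Let $S_t^+(p)$ be the set of arcs of stage $t$ with $w_1\le p_1$ and $w_2\le p_2$. Let $S_t^-(p)$ be the set of those with $w_3>p_3$. The open arcs are those in $S_t^+\setminus S_t^-$.

Fix signs $\sigma_0,\dots,\sigma_k\in\{+,-\}$. By monotonicity, there are non-decreasing maps $\varphi_t$ of $\{0,\dots,n\}$ to itself, with $\varphi_t(0)=0$, such that $(x,y)\in S_t^{\sigma_t}(p)$ if and only if $y\le\varphi_t(x)$. These maps depend on $p$, and they can only increase along a sweep.

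We arrange all nodes in one list. Start with layer $k+1$ in its natural order. For $t=k,\dots,0$, insert each node $(t,x)$ directly after $(t+1,\varphi_t(x))$, or at the front if $\varphi_t(x)=0$. Nodes inserted at the same place keep their natural order. Every layer then appears in its natural order, and

$$\text{an arc of stage }t\text{ lies in }S_t^{\sigma_t}(p)\iff\text{its head precedes its tail.}\tag{4}$$

For a node $v=(s,x)$, let $z_t$ be the number of nodes of layer $t$ that precede $v$. By construction, $z_s=x-1$ and

$$z_{s+1}=\varphi_s(z_s+1),\qquad z_{t+1}=\varphi_t(z_t)\ \ (t>s),\qquad z_t=\max\{x':\varphi_t(x')\le z_{t+1}\}\ \ (t<s).\tag{5}$$

In particular, every $z_t$ is monotone along a sweep.

The *trace* of $v$ at $p$ consists of the vector $z$ and the outcomes of the comparisons $w_i\le p_i$, $i=1,2,3$, on the arcs in $\{z_t,z_t+1\}\times\{z_{t+1},z_{t+1}+1\}$ of each stage $t$. These at most $12(k+1)$ outcomes certify (5). Hence the vectors $p$ at which $v$ has a given trace form a box.

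A node $(t,x)$ is an *$\ell$-marker* if $2^\ell$ divides $x$. Cutting the list in front of each $\ell$-marker divides it into *$\ell$-cells*. The $0$-cells are single nodes, and there is only one $L$-cell for $L=\lfloor\log_2n\rfloor+1$.

Fix $1\le\ell\le L$ and a layer $s$. The *record* of a node $v$ at $p$ consists of the following nodes, as far as they exist, together with their traces:

- the last $\ell$-marker that is not after $v$;
- the first $\ell$-marker after $v$;
- the node of layer $s$ in the $\ell$-cell of $v$ whose index is an odd multiple of $2^{\ell-1}$.

The third node is unique, since two such nodes would enclose an $\ell$-marker. All nodes of an $\ell$-cell have the same record, and the record determines the cell.

**Proposition 4.2.** *Fix the signs, $\ell$, $s$ and $v$. The vectors $p$ at which $v$ has a given record form a box. A sweep meets at most $K=O(k^4n)$ of these boxes.*

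PROOF. As long as the recorded nodes keep their traces, they keep their sets of predecessors, so the cell and the record are unchanged. The set in question is therefore an intersection of at most three boxes.

Let $c_t$ be the number of $\ell$-markers of layer $t$ that are not after $v$. Each $c_t$ is monotone along a sweep, so the sweep splits into $O(kn/2^\ell)$ intervals on which all $c_t$ are constant.

Consider one such interval. A recorded node in layer $t$ has index $c_t2^\ell$, $(c_t+\frac12)2^\ell$ or $(c_t+1)2^\ell$, which leaves $O(k)$ candidates. Whenever a candidate is recorded, its vector $z$ satisfies

$$c_t2^\ell-1\le z_t\le(c_t+1)2^\ell-1\qquad\text{for all }t.$$

By monotonicity, it is recorded with $O(k2^\ell)$ different vectors $z$. Each $z$ occurs in $O(k)$ traces, because a comparison changes its outcome at most once.

Thus $O(k^32^\ell)$ pairs of a node and a trace are recorded in the interval. Whenever the record changes, one of these traces is left and never recurs. Multiplying by the number of intervals gives the claim. □

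### 4.2. Configurations

A *configuration* consists of a *window* of consecutive layers, an integer $h\ge0$, and a finite family of *classes*. A class is a non-empty finite set $\Gamma\subset\mathbb Z^3$, equipped with a corridor $Q_\Gamma$ on the window and a box $\Omega_\Gamma\supseteq\Gamma$. The class is *at* a node $v$ if $v$ belongs to $Q_\Gamma$. We require the following.

**(C1)** For each node $v$, the classes at $v$ have pairwise disjoint boxes, and their union is an antichain.

**(C2)** For each node $v$, a sweep meets the boxes of at most $1+hK$ classes at $v$.

**(C3)** Each class is of one of two kinds.

- *Exact:* all three coordinates are tight for $Q_\Gamma$ at every $p\in\Gamma$.
- *Slanted:* for some $j\in\{1,2\}$, the two coordinates other than $j$ are tight for $Q_\Gamma$ at every $p\in\Gamma$, and on $\Gamma$ the coordinate $p_j$ is a non-increasing function of $p_3$.

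The *size* of a configuration is $\sum_\Gamma|\Gamma|$.

The pair $(t,+)$ is *settled* if, for every class $\Gamma$ and every $p\in\Omega_\Gamma$, all arcs of $Q_\Gamma$ in stage $t$ lie in $S_t^+(p)$. The pair $(t,-)$ is settled if, for every such $\Gamma$ and $p$, none of them lies in $S_t^-(p)$. A pair stays settled when corridors and boxes shrink.

Let $\nu(\Gamma)$ count the pairs of an arc $\tau$ of $Q_\Gamma$ and an index $i\in\{1,2\}$ with

$$\min_{p\in\Gamma}p_i\le w_i(\tau)\le\max_{p\in\Gamma}p_i .$$

By (C3), $\nu(\Gamma)\ge1$. The next estimate is the source of the factor $n^3$.

**Proposition 4.3.** *Every configuration satisfies $\sum_\Gamma\nu(\Gamma)\le2M(1+hK)$.*

PROOF. Fix $(\tau,i)$ and let $v$ be the tail of $\tau$. Apply Proposition 2.2 to the union of the classes at $v$, with $\theta=w_i(\tau)$. The resulting sweep meets the box of every class that counts $(\tau,i)$. By (C2), there are at most $1+hK$ such classes. □

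### 4.3. Refining a configuration

**Proposition 4.4.** *Suppose that the window contains a stage, and that no stage in it has both signs settled. Then there is a configuration on the same window, with $h$ increased by one, in which all settled pairs stay settled and a further pair is settled. Its size is smaller by a factor of at most $(k+1)(k+2)L$.*

PROOF. Choose the signs so that $(t,\sigma_t)$ is unsettled for every stage of the window. For each class $\Gamma$ and each $p\in\Gamma$, choose a path of $Q_\Gamma$ that is open at $p$.

In the list for $p$, let $\ell\ge1$ be minimal such that this path lies in one $\ell$-cell. The ends of one of its arcs, say in stage $t$, lie in different $(\ell-1)$-cells. Let $\mu$ be the first node of the later of these two cells, and let $s$ be its layer. The index of $\mu$ is an odd multiple of $2^{\ell-1}$, and exactly one end of the arc precedes $\mu$. By (4), this end is the head if $\sigma_t=+$ and the tail if $\sigma_t=-$.

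Keep only the points with the most frequent triple $(\ell,s,t)$. Divide each class according to the common record of the nodes on the chosen path. For each resulting class:

- intersect the old box with the box of the record;
- intersect the old corridor with the $\ell$-cell;
- in layers $t$ and $t+1$, keep only the nodes on the same side of $\mu$ as the chosen paths, where the two sides are the predecessors of $\mu$ and the remaining nodes.

The predecessors of $\mu$ are the same throughout the new box. So $(t,\sigma_t)$ is now settled, by (4). The chosen paths survive and the corridors shrink, which preserves (C3).

Different new classes at a node $v$ come from different old classes at $v$ or from different records of $v$. This gives (C1).

On a sweep, the boxes of the old classes at $v$ give at most $1+hK$ disjoint intervals, and the records of $v$ give at most $K$ disjoint intervals. At most $1+(h+1)K$ pairs of these intervals intersect, which gives (C2). □

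### 4.4. Splitting a configuration

When we pass to a part of a corridor, a coordinate may cease to be tight, and we will lower it. The following notion ensures that this preserves (C1).

Suppose that $p\in\Gamma$ is moved to $p'$ by lowering coordinate $j$, possibly by zero. For $i\ne j$, an *$i$-witness* is a point $q\in\Gamma$ with $q_j\le p_j'$ and $q_i\le p_i$. The move is *safe* if it has a witness for both $i\ne j$.

**Proposition 4.5.** *After a safe move, $p'\in\Omega_\Gamma$. Moreover, $p'\not\le r$ for every point $r$ of another class whose corridor shares a node with $Q_\Gamma$.*

PROOF. Let $i,i'$ be the coordinates other than $j$, with witnesses $q,q'$. The first claim follows from $q_j\le p_j'\le p_j$.

Suppose that $p'\le r$. By (C1), none of $p,q,q'$ is at most $r$. This forces, respectively,

$$q_j\le r_j<p_j,\qquad p_{i'}\le r_{i'}<q_{i'},\qquad p_i\le r_i<q'_i .$$

Hence $r\in\Omega_\Gamma$, contrary to the disjointness in (C1). □

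**Proposition 4.6.** *Suppose that a configuration of size $N$ has a stage in its window with both signs settled. Then there is a configuration with the same $h$, on a proper subwindow, whose size $N'$ satisfies*

$$N\le10N'+11\sum_\Gamma\nu(\Gamma),$$

*where the sum is over the old classes. Settled pairs in the subwindow stay settled.*

PROOF. The stage divides each corridor into a left and a right part. Throughout $\Omega_\Gamma$, the corridor is feasible exactly when both parts are. So if coordinate $i$ is tight at $p\in\Gamma$ and $p-e_i\in\Omega_\Gamma$, then $i$ is tight for one of the parts.

Fix a class $\Gamma$ and write $\nu=\nu(\Gamma)$. We discard at most $11\nu$ of its points, and divide the rest into at most five groups for each part. Safe moves will map each group injectively onto an antichain that is exact or slanted for its part.

*Case 1: $\Gamma$ is exact.* The first and the second coordinate each take at most $\nu$ values on $\Gamma$, and two points of $\Gamma$ agree in at most one coordinate. Hence at most $3\nu$ points have $p-e_i\notin\Omega_\Gamma$ for some $i$. Discard them.

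At each remaining point, two coordinates are tight for the same part $Q'$. Choose such a pair and let $j$ be the third coordinate. Group the points by $(Q',j)$.

In each of these six groups, for each $i\in\{1,2\}\setminus\{j\}$ and each value of $p_i$, discard the point with the least $p_j$. This removes at most $6\nu$ points in total.

For a surviving point $p$, let $a(p)$ be the least value to which $p_j$ can be lowered with $Q'$ remaining feasible. The other two coordinates stay tight while $p_j$ is lowered.

Let $i\in\{1,2\}\setminus\{j\}$, and let $i'$ be the remaining coordinate. The group contained a point $q$ with $q_i=p_i$ and $q_j<p_j$, and necessarily $q_{i'}>p_{i'}$. If $a(p)\le q_j$, then $Q'$ would be feasible at $q-e_{i'}$, contradicting tightness. So $q_j<a(p)$, and $q$ is an $i$-witness for every move with $p_j'\ge a(p)$.

If $j=3$, put $p_3'=a(p)$. The move is safe and the group becomes exact.

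If $j\ne3$, put

$$p_j'=\max\{a(p),\lambda(p_3)\},\qquad\text{where }\lambda(u)=\min\{q_j:q\in\Gamma,\ q_3\le u\}.$$

A point attaining $\lambda(p_3)$ is a $3$-witness, so this move is safe too. The points with $a(p)\ge\lambda(p_3)$ form an exact group. The others form a slanted group, since $\lambda$ is non-increasing.

This gives at most five groups per part. If $p'\le q'$ within a group, tightness at $q'$ forces equality in the two unchanged coordinates. Then $p=q$, as required.

*Case 2: $\Gamma$ is slanted.* By symmetry, let $p_2$ be a non-increasing function of $p_3$. The points have distinct third coordinates because $\Gamma$ is an antichain. Order them by decreasing $p_3$, so that $p_2$ is non-decreasing, and discard the last one. For every other point, $p-e_3\in\Omega_\Gamma$. Group these points by a part $Q'$ for which coordinate $3$ is tight.

Within a group, let $a(p)$ be minimal such that $Q'$ is feasible at $(a(p),p_2,p_3)$. Then let $c(p)$ be minimal such that $Q'$ is feasible at $(a(p),c(p),p_3)$. These are a first and a second weight of arcs of $Q'$. If $q$ comes before $p$ in the group, then $Q'$ is infeasible at $q-e_3$, and therefore

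$$a(p)>q_1\quad\text{or}\quad c(p)>q_2.\tag{6}$$

Consider any subsequence of the group. For consecutive members $q,p$, the intervals $(q_2,p_2]$ are disjoint, so the second alternative in (6) occurs at most $\nu$ times. Consequently,

$$\text{all but at most }1+\nu\text{ members }p\text{ have }a(p)>q_1\text{ for the preceding member }q.\tag{7}$$

We move $p$ to $p'=(a(p),p_2,p_3)$. By (7) for the whole group, at most $1+\nu$ points lack a $2$-witness.

Next consider the subsequence of points that lack a $3$-witness. Each member $r$ satisfies $a(r)<q_1$ for all later members $q$. So if $a(p)>q_1$ for the member $q$ preceding $p$, then $a(p)$ exceeds $a(r)$ for every earlier member $r$. It also lies in $(q_1,p_1]$. This can happen at most $\nu$ times, and by (7) the subsequence has at most $1+2\nu$ members.

Discard the points that lack a witness. In total, we have discarded at most $1+2(2+3\nu)\le11\nu$ points. At the moved points, coordinates $1$ and $3$ are tight for $Q'$, so each group is slanted. If $p'\le q'$ within a group, tightness gives $p_3=q_3$ and hence $p=q$.

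*The new configuration.* Choose the side, left or right, that received at least half of all surviving points. From each class, keep its largest group on that side, if there is one. Give it the old box and the corresponding part of the old corridor. At least a tenth of the surviving points remain.

Property (C2) is inherited and (C3) was shown above. For (C1), let $p'$ and $r'$ belong to different new classes at a common node. Since $r'\le r$, Proposition 4.5 excludes $p'\le r'$. □

### 4.5. Completing the count

PROOF OF THEOREM 4.1. The $N$ non-dominated vectors of a corridor form a configuration with one exact class, the box $\mathbb Z^3$ and $h=0$. As long as the window contains a stage, apply Proposition 4.6 if possible, and Proposition 4.4 otherwise.

Each refinement settles a new pair, so there are at most $2k+2$ refinements. Each split removes a stage, so there are at most $k+1$ splits. At the end, the window is a single layer. No coordinate can then be tight, so the size is zero. With Proposition 4.3, we obtain

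$$N\le\bigl((k+1)(k+2)L\bigr)^{2k+2}\cdot10^{k+1}\cdot22M\bigl(1+(2k+2)K\bigr).$$

Since $M=(k+1)n^2$, $K=O(k^4n)$ and $L=O(\log n)$, both bounds follow. Proposition 2.1 transfers them to (CEUR). □

**Corollary 4.7.** *For every $p$-norm and $4\le k=o(\log n/\log\log n)$, the largest possible number of non-dominated vectors of (CEUR) is $n^{3+o(1)}$.*

## 5. Computing the Compromises

We now revisit the two solution methods of [3]. Throughout this section $k$ is fixed. As in [3], arithmetic operations and comparisons of distances take constant time.

### 5.1. Dynamic programming

State $(i,j)$ of the algorithm in [3, Section 6.4.1] stores the non-dominated vectors of the $i$-point representations of $\{b_j,\dots,b_n\}$ that contain $b_j$. In the network of Proposition 2.1, these correspond to paths from node $(k+1-i,j)$ to the last layer. Theorem 4.1 therefore bounds the size of every state.

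There are $O(n)$ states, and each is obtained by merging $O(n)$ others. Filtering $m$ vectors in three dimensions takes $O(m\log m)$ time [11]. Hence the algorithm runs in $O(n^5\log^{2k+3}n)$ time.

### 5.2. Threshold approach

A better bound is obtained by making feasibility tests sublinear. We search recursively in cubes, in the manner of sorted-matrix searching [12]. We also shrink the network along the way, an idea borrowed from offline dynamic graph algorithms [13].

We work with the network of Proposition 2.1, which can be built in $O(n^3)$ time. Within a corridor $Q$, the open arcs at a node lead to an interval of the adjacent layer, and the ends of this interval move monotonically with the node. A feasibility test by scanning the layers thus takes time linear in the number $|Q|$ of nodes.

**Proposition 5.1.** *If two paths on the same layers are open at $p$, then so are their layerwise minimum and maximum.*

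PROOF. Only arcs $(x,y)$ and $(x',y')$ with $x\le x'$ and $y\ge y'$ need attention. For both $(x,y')$ and $(x',y)$, the first two weights are at most those of $(x,y)$, and the third is at most that of $(x',y')$. □

Call a cube in $\mathbb Z^3$ *mixed* if the network is infeasible at its least corner and feasible at its greatest corner. On any other cube, feasibility is constant.

**Proposition 5.2.** *Let $Z$ be a mixed cube of side $r$. Let $Q$ be a corridor on all layers that is feasible at the same points of $Z$ as the network. A corridor with $O(r)$ nodes and the same property can be found in $O(|Q|+r)$ time.*

PROOF. Let $p^0$ be the least corner of $Z$. At most $3r$ arcs satisfy $p_i^0<w_i<p_i^0+r$ for some $i$. Call their ends in $Q$ *terminals*, and keep them.

For each terminal $v$ and each layer $t$, consider the paths of $Q$ between $v$ and layer $t$ that are open at $p^0$. If there are any, Proposition 5.1 gives a highest one, and we keep its nodes. To compute these paths for a given $t$, mark the nodes joined to layer $t$ by such a path, and store for each its highest marked neighbour towards $t$ along an open arc. Then follow these pointers from the terminals. This takes $O(|Q|+r)$ time and keeps $O(r)$ nodes.

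Now take a path of $Q$ that is open at some $p\in Z$, and remove its arcs that are not open at $p^0$. At least one arc is removed. Each remaining piece joins two terminals, or joins a terminal to the first or last layer.

A piece of the second kind can be replaced by a kept path. For a piece from $v$ to $v'$, take the kept path from $v$ to the layer of $v'$ and the kept path from the layer of $v$ to $v'$. The first ends at or above $v'$, and the second starts at or above $v$. Their minimum joins $v$ to $v'$, uses only kept nodes, and is open by Proposition 5.1. □

**Theorem 5.3.** *For fixed $k$, all non-dominated vectors of (CEUR), each with a subset attaining it, can be found in $O(n^{7/2}\log^{k+2}n)$ time.*

PROOF. Start with the cube $\{0,\dots,2^D-1\}^3$, where $2^D$ is the least power of two above $M$. Divide mixed cubes into eight subcubes until the side is $r_0$. Each subcube is classified using the corridor of its parent. If it is mixed, it receives its own corridor from Proposition 5.2.

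Among cubes of side $r$ that differ by multiples of $(r,r,r)$, at most one is mixed. So there are $O(n^4/r^2)$ mixed cubes of side $r$, and the construction takes $O(n^4/r_0)$ time. Afterwards, a feasibility test takes $O(r_0+\log n)$ time. If we store a path with each entirely feasible cube, every positive test also returns a path.

Let the network have $N$ non-dominated vectors. That $O(N)$ subproblems suffice for three objectives is known [14]. We use the following version.

Call $z\in\{1,\dots,M\}^2$ *uncovered* if no vector $q$ found so far has $(q_2,q_3)\le z$. For each maximal uncovered $z$, compute by binary search its *key*, the least $c$ such that $(c,z)$ is feasible, or $\infty$ if there is none. Select a pair with the least finite key. Lower the second and then the third coordinate of $(c,z)$ as far as possible, again by binary search. The result is a new non-dominated vector. Repeat until no finite key is left.

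No non-dominated vector $p$ is missed. Its pair $(p_2,p_3)$ is eventually covered, say first by $q$. Just before that, some key was at most $p_1$. So $q\le p$, and thus $q=p$.

Each new vector replaces a consecutive run of maximal uncovered pairs by at most two pairs. With balanced search trees, the enumeration therefore needs $O(N\log n)$ tests and $O(N\log n)$ further time. Finally, we restore the real weights, drop the paths of uniformity zero, and filter the vectors [11].

The total time is $O\bigl(n^3+n^4/r_0+N(r_0+\log n)\log n\bigr)$. By Theorem 4.1, choosing a power of two $r_0=\Theta(\sqrt n/\log^{k+1}n)$ gives the claim. □

## 6. Discussion and Conclusions

For every fixed $k\ge4$, we have determined the worst-case number of compromises between the three quality measures up to a polylogarithmic factor. The quartic estimate of [3] is too large by almost a factor of $n$, while the quadratic growth seen on random instances fails in the worst case. The upper bound applies to any three measures that give a monotone network. The opposite monotonicity of the third weight is essential to our proof, since it makes the node lists change monotonically along the sweeps of Proposition 2.2.

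Three gaps remain. We do not know whether the logarithmic factors are needed. For $k$ of order $\log n$ or larger, Theorem 4.1 does not improve on $O(n^4)$. Finally, the exponent of the optimal running time for fixed $k\ge4$ is only located between $3$ and $7/2$. Our running times are asymptotic, with constants that grow quickly in $k$, and we have not evaluated the new algorithm experimentally.

## References

[1] S. Sayin, Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming, Mathematical Programming 87 (2000) 543–560.

[2] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca, V. Grunert da Fonseca, Performance assessment of multiobjective optimizers: an analysis and review, IEEE Transactions on Evolutionary Computation 7 (2003) 117–132.

[3] D. Vaz, L. Paquete, C. M. Fonseca, K. Klamroth, M. Stiglmayr, Representation of the non-dominated set in biobjective discrete optimization, Computers and Operations Research 63 (2015) 172–186.

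[4] J. Gorski, K. Klamroth, S. Ruzika, Generalized multiple objective bottleneck problems, Operations Research Letters 40 (2012) 276–281.

[5] C. Bazgan, F. Jamain, D. Vanderpooten, On the number of non-dominated points of a multicriteria optimization problem, Discrete Applied Mathematics 161 (2013) 2841–2850.

[6] K. Bringmann, T. Friedrich, P. Klitzke, Two-dimensional subset selection for hypervolume and epsilon-indicator, in: Proceedings of GECCO 2014, ACM Press, 2014, pp. 589–596.

[7] S. Cabello, Faster distance-based representative skyline and k-center along Pareto front in the plane, arXiv:2012.15381.

[8] N. Dupin, Polynomial algorithms for p-dispersion problems in a planar Pareto front, RAIRO Operations Research 57 (2023) 857–880.

[9] N. Boehmer, M. T. Wittmann, Picking a representative set of solutions in multiobjective optimization: axioms, algorithms, and experiments, arXiv:2511.10716.

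[10] C. Weuste, M. Stiglmayr, Representing the non-dominated set of multi-objective optimization problems with polyhedral ordering cones, arXiv:2610.13141.

[11] H. T. Kung, F. Luccio, F. P. Preparata, On finding the maxima of a set of vectors, Journal of the ACM 22 (1975) 469–476.

[12] G. N. Frederickson, D. B. Johnson, Generalized selection and ranking: sorted matrices, SIAM Journal on Computing 13 (1984) 14–30.

[13] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems, Journal of Algorithms 17 (1994) 237–250.

[14] K. Dächert, K. Klamroth, A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems, Journal of Global Optimization 61 (2015) 643–676.
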